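# Separating the CVaR approximation of mean-MAD joint chance constraints into small convex pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ linear constraints whose right-hand sides are mutually independent, with known support, mean and mean absolute deviation (MAD). The worst-case expected sum of violations separates into one term per row. The worst-case conditional value at risk (CVaR) of the largest violation does not, and Roos and den Hertog (2020) model it with $3^m$ variables. This paper asks how far that constraint can be separated, for fixed scaling parameters, if auxiliary variables and arbitrary convex constraints are allowed. A constraint has width $k$ if it is a convex condition on $k$ affine expressions or a linear matrix inequality of order $k$. For $k\le m$, we show that $O(m^2/k^2)$ constraints of width at most $k$ always suffice. Conversely, for every risk level up to $1/2$ we give an explicit instance, with rapidly decreasing MADs, on which the widths of every formulation satisfy $\sum_\ell k_\ell(k_\ell+\log m)=\Omega(m^2)$. The worst-case number of constraints is therefore $\Theta(m^2/k^2)$ for $\log_2 m\le k\le m$. In the worst case, second-order, semidefinite, exponential and power cones together save at most a logarithmic factor in total cone dimension over a linear formulation of quadratic size. The lower bound carries over to instances of Border's auction polytope and of the single-machine completion time polytope.

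**Keywords:** distributionally robust optimization, joint chance constraints, extended formulations, conic optimization

## 1 Introduction

Whether an ambiguous constraint can be used in practice depends largely on the size of its reformulation. When the support, mean and MAD of independent parameters are known, the worst case for a convex function is a product of three-point distributions (Ben-Tal and Hochman, 1972; Postek et al., 2018). The worst-case expectation is then explicit, but in general it has exponentially many terms.

Roos and den Hertog (2020) apply this result to two ways of merging $m$ uncertain rows. Bounding the expected sum of violations takes $3m$ terms. Bounding the CVaR of the largest violation, the usual safe approximation of a joint chance constraint (Chen et al., 2010; Zymler et al., 2013), takes $3^m$ terms. They attribute the difference to the fact that the second quantity does not separate over the rows, and set that model aside. This raises a quantitative question: *into how few small convex pieces can it be separated?* The pieces need not be linear. The same paper, for example, approximates a sum of maxima with a collection of small matrix cones.

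Work on extended formulations gives upper bounds. The expected maximum of independent variables is closely related to the auction polytope of Border (1991), for which Alaei et al. (2012) found a linear formulation of quadratic size. For equal probabilities, a permutahedron takes its place, and Goemans (2015) showed that $\Theta(m\log m)$ linear inequalities are necessary and sufficient. Our upper bounds adapt these two constructions.

Lower bounds usually start from the factorization theorem of Yannakakis (1991), extended to cones by Gouveia et al. (2013). For products of small cones, Fawzi and Parrilo (2013), Averkov (2019) and Saunderson (2020) derive bounds from the zero pattern of a slack matrix. Bhardwaj (2026) bounds semidefinite lifts, including those of the permutahedron, by counting vertices. Neither kind of information is enough here, because the slack matrix we use has the same zero pattern for all probabilities, including the easy case in which they are equal.

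We therefore use the magnitudes of the slacks. Working with widely separated scales is an idea from the tropical lower bounds of Shitov (2015), which concern linear formulations. The difference is that our argument sees a constraint only through its width, so it applies to every convex set. To our knowledge, no bound of order larger than $m\log m$ has been published for conic formulations of the sets considered here.

Our results are the following:

- For every instance and $k\le m$, there is a formulation with $O(m^2/k^2)$ constraints of width at most $k$.
- For every risk level up to $1/2$, there is an explicit instance on which $\Omega\big(m^2/(k(k+\log m))\big)$ such constraints are needed. This matches the upper bound for $k\ge\log_2 m$.
- On that instance, every formulation with linear, second-order, semidefinite, exponential and power cones has total cone dimension $\Omega(m^2/\log m)$.

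The hard instance has extremely small MADs, and for bounded width a logarithmic gap remains.

Section 2 defines the problem and constructs the formulations. Section 3 contains the lower bound and its consequences, and Section 4 concludes. The main counting argument is in Appendix A.

## 2 Separating the Constraint

In Section 2.1 we define the constraint and the formulations that we allow. Section 2.2 treats general instances, and Section 2.3 treats instances in which most rows are alike.

### 2.1 Problem Definition

Write $[m]=\{1,\dots,m\}$ and $s_i=\mathbf a_i^\top\mathbf x$. The right-hand sides $b_i$ are mutually independent, with support in $[l_i,u_i]$, mean $\mu_i\in(l_i,u_i)$ and MAD $d_i$. For a risk level $\rho\in(0,1)$ and fixed scaling parameters $\phi_i>0$, consider

$$
\begin{aligned}
\min_{\mathbf x,\beta}\quad&\mathbf c^\top\mathbf x\\
\text{s.t.}\quad&\beta+\frac1\rho\sup_{\mathbb P}\mathbb E_{\mathbb P}\Big[\Big(\max_{i\in[m]}\phi_i(b_i-s_i)-\beta\Big)^+\Big]\le0 .
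\end{aligned}\tag{P1}
$$

The integrand is convex in $\mathbf b$. By Ben-Tal and Hochman (1972), the supremum is attained when the $b_i$ independently take the values $(\tau^i_1,\tau^i_2,\tau^i_3)=(l_i,\mu_i,u_i)$ with probabilities

$$
p^i_1=\frac{d_i}{2(\mu_i-l_i)},\qquad p^i_2=1-p^i_1-p^i_3,\qquad p^i_3=\frac{d_i}{2(u_i-\mu_i)}.
$$

From now on $\mathbf b$ has this distribution. Let $X_\rho$ be the set of $\mathbf s\in\mathbb R^m$ that satisfy the constraint of (P1) for some $\beta$. It is the set described by system (6) of Roos and den Hertog (2020).

A *formulation* of a set $X\subseteq\mathbb R^m$ is a representation

$$
X=\{\mathbf s:\ \exists\,\mathbf z\ \text{ with }(\mathbf s,\mathbf z)\in\mathcal A,\ \ L_\ell(\mathbf s,\mathbf z)\in C_\ell,\ \ \ell=1,\dots,r\},\tag{1}
$$

where $\mathcal A$ is an affine subspace, $r\ge1$, and the maps $L_\ell$ are affine. Each $C_\ell$ is either an arbitrary convex subset of $\mathbb R^{k_\ell}$ or the cone of positive semidefinite matrices of order $k_\ell$. We call $k_\ell\ge1$ the *width* of constraint $\ell$.

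A linear inequality has width 1 and an exponential cone has width 3. Auxiliary variables and equations are not counted, and the maps $L_\ell$ may be dense.

### 2.2 Eliminating Groups of Rows

The constraint does not separate over rows, but it does separate over pairs of groups of rows.

**Theorem 1.** *For every instance, $X_\rho$ has a formulation with at most $12m^2$ linear inequalities. For every $1\le k\le m$, it has a formulation with $O(m^2/k^2)$ constraints of width at most $k$.*

*Proof.* Let $Y_1,\dots,Y_m$ be independent with $\mathbb P(Y_i=y)=p^i_y$. For $J\subseteq[m]$, a number $t$ and an array $v=(v_{iy})$, define

$$
W_J(t,v)=\mathbb E\max\big(\{t\}\cup\{v_{iY_i}:i\in J\}\big).
$$

This function is convex and nondecreasing in $(t,v)$. With $v^0_{iy}=\phi_i(\tau^i_y-s_i)$, the constraint of (P1) reads $W_{[m]}(\beta,v^0)\le(1-\rho)\beta$.

Let $B\subseteq J$ and $g(t)=W_B(t,v)$. Since $g$ is nondecreasing, it commutes with maxima. Conditioning on the rows outside $B$ thus gives

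$$
W_J(t,v)=W_{J\setminus B}\big(g(t),(g(v_{iy}))\big).\tag{2}
$$

Split the rows into groups $B_1,\dots,B_n$ of at most $\lceil m/n\rceil$ rows each. Set $t^0=\beta$ and impose

$$
\begin{aligned}
t^a&\ge W_{B_a}(t^{a-1},v^{a-1})&&a=1,\dots,n\\
v^a_{iy}&\ge W_{B_a}(v^{a-1}_{iy},v^{a-1})&&1\le a<a'\le n,\ \ i\in B_{a'},\ \ y=1,2,3\\
t^n&\le(1-\rho)\beta .
\end{aligned}\tag{3}
$$

By (2) and monotonicity, the first two lines imply $t^n\ge W_{[m]}(\beta,v^0)$, with equality if they all hold with equality. Hence (3) is exact.

For a fixed pair $(a,a')$, the second line is one convex condition on at most $9\lceil m/n\rceil$ variables. System (3) therefore consists of $n(n+1)/2+1$ constraints of at most this width. For $k\ge9$, take $n=\lceil m/\lfloor k/9\rfloor\rceil$.

For $n=m$, each function $W_{\{a\}}(t,v)=\sum_y p^a_y\max\{t,v_{ay}\}$ is a maximum of eight linear functions. This gives $8(m+3m(m-1)/2)+1\le12m^2$ linear inequalities, which also covers $k<9$. $\square$

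The case $n=m$ is a dual counterpart of the sequential token-passing construction of Alaei et al. (2012).

### 2.3 Sorting Similar Rows

In the experiments of Roos and den Hertog (2020), all uncertain right-hand sides have the same probabilities $p^i_y$. Instances close to this one have smaller formulations.

**Theorem 2.** *Suppose that $\rho\le1-p^i_1$ for all $i$, and that $p^i_3$ has a common value for all but $K$ rows. Then $X_\rho$ has a formulation with $O(m\log m+Km)$ linear inequalities.*

The first assumption holds if $\rho\le1/2$ and every support is symmetric about its mean.

*Proof.* If $\beta<v^0_{i2}$ for some $i$, the largest scaled violation exceeds $\beta$ with probability at least $1-p^i_1\ge\rho$. The left-hand side in (P1) is thus nonincreasing in $\beta$ on this range, and we may require $\beta\ge v^0_{i2}$ for all $i$. Only the upper atoms $v_{i3}$ then matter.

Eliminate the $K$ exceptional rows one at a time by (2), using $O(m)$ inequalities for each. What remains is $W_J(t,v)$ for $n=m-K$ rows with a common probability $p$. It equals

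$$
(1-p)^nt+\sum_{i=1}^n p(1-p)^{i-1}\hat v_{[i]},
$$

where $\hat v_{[1]}\ge\dots\ge\hat v_{[n]}$ are the sorted numbers $\max\{t,v_{i3}\}$. The sum is nondecreasing in $\hat v$. It is also the support function of the convex hull of all permutations of $(p(1-p)^{i-1})_{i=1}^n$.

The convex hull of the permutations of any vector in $\mathbb R^n$ has a formulation with $O(n\log n)$ linear inequalities (Goemans, 2015; Kaibel and Pashkovich, 2011, Theorem 4). By linear optimization duality, so does the epigraph of its support function. $\square$

## 3 Bounding the Size from Below

### 3.1 General Approach

Let $m\ge5$, $1\le K\le m-2$ and $0<\rho\le1/2$. Put $N=m-K$ and $\epsilon=m^{-18}$, and define

$$
p_i=\frac\rho m\quad(i\in[N]),\qquad p_{N+j}=\frac\rho m\,\epsilon^{3K+j}\quad(j\in[K]).\tag{4}
$$

The *hard instance* has $\phi_i=1$, supports $[-1,1]$, means $0$ and MADs $d_i=2p_i$. Thus $\mathbb P(b_i=1)=\mathbb P(b_i=-1)=p_i$ and $\sum_ip_i\le\rho$. For fixed rational $\rho$, each number in (4) has $O(K\log m)$ bits.

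**Theorem 3.** *For the hard instance, let $0\le\eta\le\rho\epsilon^{8K}$ and let $X$ be a set with*

$$
X_{\rho/(1+\eta)}\cap\mathbb R^m_+\ \subseteq\ X\ \subseteq\ X_\rho .
$$

*Then the widths of every formulation of $X$ satisfy*

$$
\sum_{\ell=1}^r k_\ell\,(k_\ell+\log_2m)\ \ge\ \frac{K(m-K-1)}{64}.\tag{5}
$$

The theorem covers $X_\rho$ itself, with or without the nominal constraints $\mathbf s\ge\mathbf 0$. It also covers sufficiently accurate safe approximations of $X_\rho$.

We first pass from formulations to matrices. A matrix $M$ is of *type* $(q_1,\dots,q_r)$ if $M=M_1+\dots+M_r$, where each $M_\ell$ is entrywise nonnegative and has at least one of two properties:

- its rank is at most $q_\ell$;
- its entries are $\operatorname{tr}(Q_iB_j)$ for positive semidefinite matrices $Q_i,B_j$ of order $q_\ell$.

The type is preserved under transposition, taking submatrices and positive scaling of columns. The next lemma is the factorization argument of Yannakakis (1991) and Gouveia et al. (2013). We include a proof because (1) need not be strictly feasible.

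**Lemma 1.** *Let $X$ have a formulation of widths $k_1,\dots,k_r$. Take finitely many points $\mathbf s^i\in X$ and affine functions $\lambda_j$ that are nonnegative on $X$. Then the matrix $(\lambda_j(\mathbf s^i))$ is of type $(k_1+1,\dots,k_r+1)$.*

*Proof.* Let $\mathcal Z$ be the set of feasible $\xi=(\mathbf s,\mathbf z)$, and let $\bar\xi$ be in its relative interior. Let $F_\ell$ be the face of $C_\ell$ that has $L_\ell(\bar\xi)$ in its relative interior. Then $L_\ell(\mathcal Z)\subseteq F_\ell$ (Rockafellar, 1970, Theorems 6.6, 18.1 and 18.2).

Let $\lambda$ be affine and nonnegative on $X$. Minimize $\lambda$ over $\xi\in\mathcal A$ and $c_\ell\in F_\ell$, subject to $c_\ell=L_\ell(\xi)$ for all $\ell$. The optimal value is finite and nonnegative, and there is a feasible point in the relative interior of the domain. Hence there are multipliers $\gamma_\ell$ (Rockafellar, 1970, Theorem 28.2) such that

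$$
\lambda(\mathbf s)+\sum_\ell\langle\gamma_\ell,\,c_\ell-L_\ell(\xi)\rangle\ge0\qquad\forall\,\xi\in\mathcal A,\ c_\ell\in F_\ell .
$$

The part that depends on $\xi$ is affine and bounded below on $\mathcal A$, so it is constant. Distributing this constant over the terms gives $\lambda=\sum_\ell\psi_\ell\circ L_\ell$ on $\mathcal A$, with $\psi_\ell$ affine and nonnegative on $F_\ell$.

Fix a lift $\xi^i\in\mathcal Z$ of each $\mathbf s^i$. Let $M_\ell$ have entries $\psi_{j\ell}(L_\ell(\xi^i))$, where $\psi_{j\ell}$ is obtained from $\lambda_j$ as above. If $C_\ell\subseteq\mathbb R^{k_\ell}$, this matrix has rank at most $k_\ell+1$.

In the semidefinite case, $F_\ell$ is isomorphic to a cone $\{Y\succeq0\}$ of order at most $k_\ell$. An affine function that is nonnegative on it has the form $\operatorname{tr}(\operatorname{diag}(Y,1)\operatorname{diag}(B,\kappa))$ with $B\succeq0$ and $\kappa\ge0$. $\square$

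Given $S\subseteq[m]$ and an ordering $\pi$ of $[m]$, an *inversion* is a pair $(i,i')$ with $i\notin S$, $i'\in S$ and $i$ before $i'$. Define

$$
I(S,\pi)=\sum_{\text{inversions }(i,i')}p_ip_{i'} .
$$

**Theorem 4.** *Let the $p_i$ be given by (4). Let $M$ be indexed by the sets $S\subseteq[m]$ that contain $1$ and by the orderings $\pi$, and suppose that*

$$
\tfrac12I(S,\pi)\le M(S,\pi)\le I(S,\pi)+\rho^2\epsilon^{8K}.
$$

*If $M$ is of type $(q_1,\dots,q_r)$, then*

$$
\sum_{\ell=1}^rq_\ell\,(2q_\ell+\log_2N)\ge\frac{K(N-1)}8 .
$$

The proof is in Appendix A. In outline, a random subset of the last $K$ rows determines on average $K(N-1)/2$ entries of $M$, each indexed by one of the first $N$ rows and one of the last $K$ rows. A summand with parameter $q$ can account for such entries for at most $2q$ values of the first index. For each of those, it accounts on average for only $O(q+\log N)$ values of the second.

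*Proof of Theorem 3.* Call row $i$ *active* if $b_i=1$. Let $f(S)$ be the probability that some row in $S$ is active. For an ordering $\pi$, let $E_i$ be the event that $i$ is the first active row, and put $y^\pi_i=\mathbb P(E_i)$. Then

$$
D(S,\pi):=f(S)-\sum_{i\in S}y^\pi_i
$$

is the probability that some row in $S$ is active while the first active row is outside $S$. This event requires both rows of some inversion to be active. It occurs whenever the active rows are exactly the two rows of an inversion. Since $\sum_ip_i\le1/2$, we obtain

$$
\tfrac12I(S,\pi)\le D(S,\pi)\le I(S,\pi).\tag{6}
$$

We next construct points of $X$. Write $Z=\max_i(b_i-s_i)$. For $S\ni1$, let $\sigma=(1+\eta)f(S)/\rho$. Set $s^S_i=\sigma$ for $i\in S$ and $s^S_i=\sigma+1$ otherwise. At this point, $(Z+\sigma)^+$ is the indicator that some row in $S$ is active. Taking $\beta=-\sigma$ shows that $\mathbf s^S\in X_{\rho/(1+\eta)}\cap\mathbb R^m_+\subseteq X$.

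To construct valid inequalities, let $E_0$ be the event that no row is active and $b_1=0$. We have

$$
\mathbb P(E_0)\ge1-f([m])-p_1\ge\rho-f([m])\ge0 .
$$

Hence there is $\kappa\in[0,1]$ for which $\chi=\kappa\mathbf 1_{E_0}+\sum_{i=1}^m\mathbf 1_{E_i}$ has mean $\rho$. As $0\le\chi\le1$, every $\mathbf s\in X_\rho$ satisfies, for a suitable $\beta$,

$$
0\ge\rho\beta+\mathbb E(Z-\beta)^+\ge\mathbb E[\chi Z]\ge\sum_iy^\pi_i(1-s_i)-(\rho-f([m]))s_1=:-\lambda_\pi(\mathbf s).
$$

Thus $\lambda_\pi\ge0$ on $X$. Using $1\in S$ and $\sum_iy_i^\pi=f([m])$, we find

$$
\lambda_\pi(\mathbf s^S)=\rho\sigma-\sum_{i\in S}y^\pi_i=D(S,\pi)+\eta f(S).
$$

By (6) and $\eta f(S)\le\rho^2\epsilon^{8K}$, this matrix satisfies the assumptions of Theorem 4. By Lemma 1 it is of type $(q_1,\dots,q_r)$ with $q_\ell=k_\ell+1\le2k_\ell$. Finally, $q_\ell(2q_\ell+\log_2N)\le8k_\ell(k_\ell+\log_2m)$, which gives (5). $\square$

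### 3.2 Consequences

For $K=\lfloor m/2\rfloor$, the right-hand side of (5) is at least $m(m-2)/256$.

**Corollary 1.** *Fix $\rho\le1/2$ and consider the worst case over all instances with $m$ rows.*

1. *For $\log_2m\le k\le m$, the least number of constraints of width at most $k$ in a formulation of $X_\rho$ is $\Theta(m^2/k^2)$. For smaller $k$, it is $\Omega(m^2/(k\log m))$ and $O(m^2/k^2)$.*
2. *Consider formulations over products of half-lines, second-order cones, positive semidefinite cones, and three-dimensional exponential and power cones. Their least total cone dimension is $\Omega(m^2/\log m)$ and $O(m^2)$.*

*Proof.* Part 1 combines Theorems 1 and 3. For part 2, a second-order cone of dimension $d\ge3$ can be replaced by $d-2$ cones of dimension 3, and a semidefinite cone of order $k$ has dimension at least $k^2/2$. Every listed cone thus contributes at most $9(1+\log_2m)$ times its dimension to the sum in (5). The upper bound is Theorem 1. $\square$

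The hard instance also satisfies the assumptions of Theorem 2. For $K\le m/2$, its least total cone dimension therefore lies between $\Omega(Km/\log m)$ and $O(m\log m+Km)$. Up to logarithmic factors, each exceptional row costs $m$.

One cannot expect to obtain part 2 from a bound on linear formulations by approximating the cones. The polyhedral approximation of Ben-Tal and Nemirovski (2001) uses of order $\log(1/\eta)$ inequalities per cone. Here $\log(1/\eta)$ is at least of order $K\log m$, which would cancel the factor $K$.

Theorem 4 also applies to two classical polytopes. *Border's polytope* is

$$
\Big\{\mathbf y\ge\mathbf 0:\ \sum_{i\in S}y_i\le1-\prod_{i\in S}(1-p_i)\quad\forall S\subseteq[m]\Big\}.
$$

It contains the feasible winning probabilities in a single-item auction in which bidder $i$ independently participates with probability $p_i$. The *completion time polytope* is the convex hull of the completion time vectors $C^\pi$ of $m$ jobs with processing times $p_i$, scheduled on one machine without idle time.

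**Corollary 2.** *For the numbers $p_i$ in (4), every formulation of Border's polytope or of the completion time polytope satisfies (5).*

*Proof.* The slack of the point $\mathbf y^\pi$ in Border's inequality for $S$ is $D(S,\pi)$, which satisfies (6). For completion times, direct expansion gives

$$
\sum_{i\in S}p_iC^\pi_i-\frac12\Big(\sum_{i\in S}p_i\Big)^2-\frac12\sum_{i\in S}p_i^2=I(S,\pi)\ge0,
$$

which is the inequality of Queyranne (1993). In both cases, apply Lemma 1, transpose, and apply Theorem 4. $\square$

Both polytopes have linear formulations of quadratic size, due to Alaei et al. (2012) and to Wolsey (see Kaibel and Pashkovich, 2011), respectively. In the worst case, the cones in Corollary 1 improve on these by at most a logarithmic factor.

## 4 Conclusion

Under mean-MAD information on independent right-hand sides, the expected sum of violations needs a few terms per row, while the CVaR of the largest violation can be written with a few terms per pair of rows. In the worst case, nonlinear constraints do little to reduce this. For widths $k$ between $\log_2m$ and $m$, treating pairs of groups of rows is optimal up to a constant among all convex formulations.

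Three questions remain. First, for bounded width our bounds differ by a factor $\log m$. Second, the lower bound needs MADs of very different magnitudes and an exact or very accurate formulation, so it does not settle the case of distinct but comparable MADs. Third, it concerns the CVaR approximation with fixed scaling, and other safe approximations of the joint chance constraint may be smaller.

## A Proof of Theorem 4

A decreasing chain of subspaces of $\mathbb R^q$ has at most $q$ strict steps. We need a quantitative version of this fact. Its proof uses the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011).

**Lemma 2.** *Let $G_0\succeq G_1\succeq\dots\succeq G_n\succeq0$ have order $q$. Let $h>0$, $0<\nu\le H$ and $8H\nu\le h^2$. Call step $i$ a drop if some vector $w$ satisfies*

$$
w^\top G_0w\le H,\qquad w^\top G_{i-1}w\ge h,\qquad w^\top G_iw\le\nu .
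$$

*Then there are at most $2q$ drops.*

*Proof.* All $G_i$ vanish on the kernel of $G_0$, so we may pass to its complement and assume $G_0\succ0$. Put $A_i=G_i+(\nu/H)G_0$. The determinants of the $A_i$ are nonincreasing, and

$$
\det A_0/\det A_n\le(1+H/\nu)^q\le(2H/\nu)^q .
$$

All eigenvalues of $A_i^{-1}A_{i-1}$ are at least 1. At a drop, the largest is at least

$$
\frac{w^\top A_{i-1}w}{w^\top A_iw}\ge\frac h{2\nu}\ge(2H/\nu)^{1/2}.
$$

The determinant falls by at least this factor at each drop, which proves the claim. $\square$

*Proof of Theorem 4.* We may assume $\sum_\ell q_\ell\le m^2$, since otherwise the bound is immediate. Call rows $1,\dots,N$ *heavy*, and call row $N+j$ *light row $j$*. Write $p=\rho/m$ and $\omega_j=p_{N+j}$.

**Step 1: a submatrix.** For $T\subseteq[K]$ and $c'\in[N]$, let $S(T,c')$ consist of the heavy rows $1,\dots,c'$ and the light rows in $T$.

For $j\in[K]$, $V\subseteq[j-1]$ and $c\in[N-1]$, let $\pi(j,V,c)$ list the rows as follows, in increasing order within each group:

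1. the light rows in $V$;
2. the heavy rows $1,\dots,c$;
3. the light rows $j+1,\dots,K$;
4. heavy row $c+1$, followed by light row $j$;
5. the heavy rows $c+2,\dots,N$;
6. the light rows in $[j-1]\setminus V$.

Define

$$
\tilde M_{j,V,c}(T,c')=\frac{2}{p\,\omega_j}\,M\big(S(T,c'),\pi(j,V,c)\big).
$$

The matrix $\tilde M$ is again of type $(q_1,\dots,q_r)$. We claim that

$$
\begin{aligned}
\tilde M_{j,V,c}(T,c)&\ge1&&\text{if }T\cap[j]=V\cup\{j\},&&\text{(7a)}\\
\tilde M_{j,V,c}(T,c')&\le m^2\epsilon^{-K}&&\text{always},&&\text{(7b)}\\
\tilde M_{j,V,c}(T,c')&\le m^2&&\text{if }T\cap[j]=V\cup\{j\},&&\text{(7c)}\\
\tilde M_{j,V,c}(T,c')&\le m^2\epsilon&&\text{if }T\cap[j]=V\cup\{j\}\text{ and }c'>c,&&\text{(7d)}\\
\tilde M_{j,V,c}(T,c)&\le2\epsilon^{3K}&&\text{if }T\cap[j]=V.&&\text{(7e)}
\end{aligned}
$$

For (7a), heavy row $c+1$ and light row $j$ form an inversion, so $I\ge p\,\omega_j$.

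For the upper bounds, the additive error in $M$ contributes at most $2m^2\epsilon^{4K}\le\epsilon^{3K}$ to $\tilde M$. The inversions that involve a light row with index at least $j'$ contribute at most $2\omega_{j'}\cdot mp$ to $I$, and hence at most $4m\epsilon^{j'-j}$ to $\tilde M$.

Two heavy rows never form an inversion, so taking $j'=1$ and using $m\ge5$ gives (7b). If $T\cap[j-1]=V$, no light row with index below $j$ is in an inversion, so $j'=j$ gives (7c). In case (7d), the heavy rows and light rows $1,\dots,j$ have no inversions among themselves, so $j'=j+1$ applies.

In case (7e), both rows of any inversion are light rows with index above $j$. Then $I\le(2\epsilon\omega_j)^2$, which contributes at most $8\epsilon^2\omega_j/p\le\epsilon^{3K}$ to $\tilde M$. This proves the claim.

**Step 2: assigning entries to summands.** Write $\tilde M=\sum_\ell M_\ell$ according to its type. To each summand we attach positive semidefinite matrices $Q_\ell(T,c')$ of order $q_\ell$, and we split each of its columns into nonnegative *pieces*.

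- If $M_\ell$ has rank at most $q_\ell$, each column has the form $w^\top\varphi_\ell(T,c')$ for a fixed map $\varphi_\ell$ into $\mathbb R^{q_\ell}$. Put $Q_\ell=\varphi_\ell\varphi_\ell^\top$. The column is one piece, and $w^\top Q_\ell w$ is its square.
- Otherwise each column has the form $\operatorname{tr}(Q_\ell(T,c')B)$ with $B\succeq0$. Writing $B$ as a sum of $q_\ell$ matrices $ww^\top$ splits it into $q_\ell$ pieces $w^\top Q_\ell w$.

Every column of $\tilde M$ is thus a sum of at most $m^2$ nonnegative pieces.

A *triple* $(T,j,c)$ consists of $T\subseteq[K]$, $j\in T$ and $c\in[N-1]$. Put $V=T\cap[j-1]$. By (7a), some piece of column $(j,V,c)$ is at least $m^{-2}$ at $(T,c)$. Choose such a piece and assign the triple to the summand $\ell$ it comes from. Its vector $w$ satisfies

$$
w^\top Q_\ell(T,c)\,w\ge h:=m^{-4},\qquad
w^\top Q_\ell(T',c')\,w\le\max\{\tilde M,\tilde M^2\}\quad\forall\,T',c',\tag{8}
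$$

where $\tilde M$ stands for $\tilde M_{j,V,c}(T',c')$.

In Steps 3 and 4 we fix a summand and write $Q$ and $q$ for $Q_\ell$ and $q_\ell$.

**Step 3: few values of $c$.** Fix $T$ and consider the chain $G_i=\sum_{c'>i}Q(T,c')$, $i=0,\dots,N$. If $(T,j,c)$ is assigned to our summand, then (8), (7c) and (7d) give

$$
w^\top G_0w\le m^5,\qquad w^\top G_{c-1}w\ge h,\qquad w^\top G_cw\le m^3\epsilon .
$$

Since $8m^8\epsilon=8m^{-10}\le h^2$, Lemma 2 applies, and step $c$ is a drop. For each $T$, at most $2q$ values of $c$ therefore occur among the assigned triples.

**Step 4: few values of $j$.** Fix $c$. Consider the binary tree with nodes $(j,V)$, where $1\le j\le K+1$ and $V\subseteq[j-1]$. The children of $(j,V)$ are $(j+1,V)$ and $(j+1,V\cup\{j\})$. Each set $T$ follows the path through the nodes $(j,T\cap[j-1])$. The matrices

$$
G(j,V)=\sum_{T':\,T'\cap[j-1]=V}Q(T',c)
$$

form a decreasing chain along every path.

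Mark the node $(j,V)$ if some triple $(T',j,c)$ with $T'\cap[j-1]=V$ is assigned to our summand. By (8), (7b) and (7e), the vector of that triple satisfies

$$
w^\top G(1,\emptyset)w\le H:=2^Km^4\epsilon^{-2K},\qquad w^\top G(j,V)w\ge h,\qquad w^\top G(j+1,V)w\le\nu:=2^{K+1}\epsilon^{3K}.
$$

Here $8H\nu=16m^4(4\epsilon)^K\le64m^{-14}\le h^2$, so Lemma 2 applies again.

Let $n_c(T)$ count the marked nodes on the path of $T$ at which $j\in T$, and let $z_c(T)$ count those at which $j\notin T$. Each node of the second kind gives a drop, so $z_c(T)\le2q$. Moreover, at most $n_c(T)$ triples $(T,\cdot,c)$ are assigned to our summand.

Now let $T$ be a uniformly random subset of $[K]$. Follow its path, and at each marked node multiply by $3/2$ if $j\in T$ and by $1/2$ otherwise. The running product is a martingale, so $\mathbb E[(3/2)^{n_c}2^{-z_c}]=1$. It follows that $\mathbb E[(3/2)^{n_c}]\le4^q$. By Jensen's inequality,

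$$
\mathbb E\max_cn_c\le\log_{3/2}\sum_c\mathbb E\big[(3/2)^{n_c}\big]\le\log_{3/2}(N4^q)\le2(2q+\log_2N).\tag{9}
$$

**Step 5: counting.** For a given $T$ there are $(N-1)|T|$ triples. By Steps 3 and 4, summand $\ell$ receives at most $2q_\ell\max_cn_c(T)$ of them. Taking expectations over $T$ and using (9) gives

$$
\frac{(N-1)K}2\le4\sum_{\ell=1}^rq_\ell\,(2q_\ell+\log_2N),
$$

which is the stated bound. $\square$
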